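# Equality of Term Schemata with Polynomial Arithmetic Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Term schemata are parameterized terms defined by primitive recursion. A schematic resolution step is correct only if two such schemata agree under every parameter assignment. We show that this is decidable when the numeric arguments are built from zero, successor, predecessor, addition, multiplication, division and remainder by constants, and zero tests. There may be any number of parameters, recursions may be nested, and recursive values may be duplicated. In fact, every equation between such schemata is effectively equivalent to one equation between numeric terms. Adding truncated subtraction makes the problem undecidable. As an application we decide unification, in finitely many unknowns, for one-parameter schemata of this kind whose recursive values are not passed to defined symbols.

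## 1 Introduction

An inductive proof can be analyzed by presenting it as a recursively defined sequence of ordinary proofs. The schematic CERES method [4, 13] reduces this analysis to the refutation of a recursively defined formula. Cerna, Leitsch and Lolic [2] gave a resolution calculus for such refutations, and later work extracts Herbrand systems from schematic proofs [11, 12]. These calculi operate on *term schemata*. A resolution step is justified by an *s-unifier*, a schematic substitution that makes two schemata equal for all values of their parameters. The paper [2] asks for decidable fragments of this unification problem; see also [3]. A more basic question comes first: can a given s-unifier be checked at all?

With unrestricted primitive recursive arithmetic it cannot, and unification is undecidable as well [4, Theorem 5.1]. The known decision procedures concern other settings. For primal grammars, whose counter expressions are linear, unification and the word problem are decidable [7, 8]. Cerna [1] treats iterated substitutions on indexed variables, with an algorithm that is complete for ∞-stable problems. Single compressed terms can be compared and unified efficiently [6]. The languages of [4, 11], however, allow a recursive value to be passed to another defined symbol. Recursion then multiplies, and the positions at which two schemata meet obey Diophantine conditions. To our knowledge no decision procedure for equality was known here, even with successor as the only numeric operation.

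We prove three results for schemata with the arithmetic listed in the abstract, which we call *polynomial*.

1. The assignments under which two polynomial schemata agree are the solutions of a computable numeric equation. Hence equality under all assignments is decidable (Theorem 1).
2. Suppose there is one parameter, there are finitely many unknowns, and recursive values are not passed to defined symbols, as in the defining equations of [2]. Then an s-unifier exists iff all instances are unifiable, and this is decidable (Theorem 3).
3. Equality is undecidable if truncated subtraction is added. Unifiability of all instances is undecidable if the number of parameters is unrestricted (Proposition 4).

The proof shows that an equation between nonstandard instances survives every specialization of the parameters. Loops are taken one at a time, and each is either expressed by earlier ones or shown to behave like a new constant. This plan is borrowed from Karr's summation theory [9]. The treatment of overlapping loops is in the spirit of Lyndon's parametric exponents [14] and of the theorem of Fine and Wilf [5].

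## 2 A Motivational Example

Let f be binary and c a constant. Define three symbols, each with value x at 0, by

- B̂(x; m+1) = f(B̂(x; m), B̂(x; m)),
- Ŝ(x; m+1) = B̂(Ŝ(x; m); 2m+1),
- T̂(x; m+1) = f(T̂(x; m), B̂(c; m)).

Applied to c, all three produce complete binary trees, and Ŝ(c; n) = T̂(c; k) holds iff n² = k. Taking k = 2m²+1 gives a Pell equation.

Two difficulties are visible. The nested recursion Ŝ collapses to a single loop. The recursion T̂ recomputes its own value in a side argument, so its steps differ from those of B̂ as contexts. A third difficulty appears with unary symbols g and h:

gᵐ (gⁿ h gᵐ)ᵏ gⁿ (c) = gⁿ (gᵐ h gⁿ)ᵏ gᵐ (c).

The steps of these two loops are offset by |n−m|, which our arithmetic cannot express. The loops must be aligned at the occurrences of h instead. Section 5 shows that such alignment points exist in general.

## 3 Schematic Language

Bold letters denote tuples.

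**Definition 1 (basic terms).** *Basic terms* are built from parameters and 0 by successor, predecessor, +, ×, quotient and remainder by fixed k ≥ 1, and "if P = 0 then Q else R". A *basic equation* is an equation between basic terms.

Basic equations are closed under conjunction and disjunction: expand (P−Q)² + (P′−Q′)² = 0 and (P−Q)(P′−Q′) = 0.

An *N-cell* restricts each parameter either to one value below N or to a progression Nx+r with N ≤ r < 2N. The variables x are its *coordinates*.

**Lemma 1.** For every basic term P one can compute N such that, on each N-cell, P is a polynomial in the coordinates with natural coefficients, which is zero or has a nonzero constant term. Every multiple of N works too. Moreover Σ_{i<n} P(i, **m**) equals a basic term.

*Proof.* Use induction on P. Passing from N to kN, with k ≥ 2, replaces each coordinate by a number or by kx+c with c ≥ 1. This makes the nonconstant coefficients divisible by k and gives every nonzero polynomial a nonzero constant term. That handles predecessor, division, remainder and tests. For sums, note that Σ_{i<x} iᵏ is a natural combination of binomial coefficients in x, and these are basic. ∎

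In particular, validity of a basic equation is decidable by comparing coefficients.

**Definition 2 (polynomial term schemata).** These are built from individual variables, indexed variables X(**P**), function symbols, and applications f̂(**t**; **P**) of defined symbols, where the **P** are basic terms. Defined symbols are ordered and have equations

f̂(**x**; **n**, 0) = t_B,  f̂(**x**; **n**, m+1) = t_S{Y ← f̂(**x**; **n**, m)}.

Here t_B and t_S contain only smaller defined symbols, and t_S may contain m and any number of occurrences of Y. A schema is *unnested* if Y never occurs in an argument of a defined symbol. We write t[σ] for the value of t under the parameter assignment σ.

Passing global variables X as arguments, as in [2], is simulated by making finitely many copies of the definitions.

**Theorem 1.** For polynomial term schemata t and t′ one can compute basic terms P and Q such that, for all σ,

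t[σ] = t′[σ] iff P[σ] = Q[σ].

Hence it is decidable whether t[σ] = t′[σ] for all σ.

For the proof we remove case distinctions from the language.

**Definition 3 (expressions).** *Expressions* are built from individual variables, terms X(**P**), function symbols and *loops* [C]^P(D₀; D₁,…,D_k). The *body* C has an index l, has exactly the free individual variables Y, Z₁,…,Z_k, and is not Y itself. The value of the loop is z(P), where

z(0) = D₀,  z(l+1) = C(l, z(l), D₁,…,D_k).

We call D₀ the *base*, D₁,…,D_k the *arguments*, and all of them *inputs*. Numeric terms are polynomials with nonnegative coefficients, and every bound P has a nonzero constant term. The *depth* of an expression is the largest rank of its loops, or 0 if there is none. The *rank* of a loop is one more than the depth of its body.

Thus every free individual variable of an expression occurs in its value. We silently drop unused arguments and remove loops whose body is Y or omits Y. To substitute an expression for a constant inside a body, we pass it as a new argument. This changes no rank.

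**Lemma 2.** For every polynomial term schema there is N such that, on each N-cell, the schema equals an expression in the coordinates, provably in Peano arithmetic (PA). If the schema is unnested, the variable Y of each body occurs outside its inner loops.

*Proof.* Use induction on the definitions. Suppose t_S is translated on N-cells. The first Nx+r steps of the recursion are r explicit steps, followed by x iterations of the composite of N consecutive steps. Lemma 1 allows basic terms to be substituted for parameters and makes the bounds positive. ∎

## 4 Specialization of Nonstandard Instances

### 4.1 The Transfer Theorem

Let M and M′ be ℵ₁-saturated models of PA. From now on a *term* is a term coded in M. Expressions have standard length and coefficients in M, and are evaluated in M. Free variables and the X(**c**) count as constants, and new constants are always available.

We write u ⊑ v if u is a subterm of v, and u ⊏ v if it is a proper subterm. The *galaxy* of a is a+ℤ. "For large l" means for all l ∈ M above a standard bound. We use overspill and underspill [10]. We use saturation in this form: a definable set covered by countably many definable sets is covered by finitely many of them.

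The letter S denotes a countable subset of M closed under basic terms, and S⟨a⟩ is the closure of S ∪ {a}. An object is *over S* if its coefficients lie in S. A *homomorphism* h: S → M′ is a map that commutes with basic terms. It fixes standard numbers and preserves infinitude and standard residues. An infinite a is *generic* over S if it is not a root of a nonzero polynomial with coefficients in S−S.

**Lemma 3.** Every infinite interval contains generic elements with any prescribed compatible residues. If a is generic and a′ ∈ M′ is infinite with the same residues, every homomorphism on S extends to S⟨a⟩ by a ↦ a′.

*Proof.* The first claim follows from saturation. For the second, take a basic equation over S that holds at a. On the cell of a, its sides are polynomials over S. They have equal coefficients by genericity, and h preserves this. ∎

**Theorem 2 (transfer).** If closed expressions D and D′ over S have the same value, then hD and hD′ have the same value for every homomorphism h: S → M′.

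*Proof of Theorem 1 from Theorem 2.* Suppose t = t′ holds at **a** ∈ M, and **a**′ ∈ M′ satisfies every basic equation true of **a**. Then **a** ↦ **a**′ defines a homomorphism. By Lemma 2 and Theorem 2, t = t′ holds at **a**′.

Every model has a saturated elementary extension. So, by compactness, every solution of t = t′ in a model of PA satisfies a basic equation that provably implies t = t′. By compactness again, finitely many such equations cover all solutions. Their disjunction P = Q is provably equivalent to t = t′, and we find it by enumerating PA-proofs. ∎

### 4.2 Streams and Independent Lists

An *address* in D is a subexpression together with values for the indices of the loops whose bodies contain it. Replacing bound variables by the corresponding inputs and partial loops turns it into an expression no deeper than D. Induction on D gives:

**(A)** Every subterm of D(**v**) is a subterm of some vᵢ, or is D′(**v**) for an address D′ of D.

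A *stream* y is a loop with closed inputs and no bound. It defines terms y(0) ⊏ y(1) ⊏ ⋯ indexed by M, and Sub(y) is the set of their subterms. An address at a loop determines a stream, an *instance* of that loop. A *side term* of y is a Y-free subterm of some step C(l, Y, arguments).

A stream β is *pure* if β(j₀) is not a side term for some standard j₀. Its *nodes* are then the terms in Sub(β) that contain β(j₀). The *index* J(v) = J_β(v) is the largest j with β(j) ⊑ v, or 0 if there is none. A path to β(j₀) cannot enter a side term, which gives:

**(N)** A node of index j is a subterm of β(j+1). It has the form δ(β(j), arguments), with the depth of δ below the rank of β. Every path from it to β(j₀) passes through all β(i) with j₀ ≤ i ≤ j.

**Definition 4.** Let 𝒞 = (β₁,…,β_m) be a possibly empty list of streams of rank e ≥ 1. An *output* is an expression βᵢ(j). The class E(𝒞) consists of the expressions γ(**g**), where γ has depth < e and **g** are outputs. We use the same name for the set of their values. E_S(𝒞) is the subclass over S.

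The list is *independent* if, for each i, the inputs of βᵢ lie in E(β₁,…,βᵢ₋₁) but no βᵢ(j) with j infinite does.

A tuple of outputs is *separated* if its indices are infinite and outputs of the same stream lie in different galaxies. The list is *free* if γ(**g**) = δ(**g**) implies γ(**Z**) = δ(**Z**) whenever **g** is separated and γ, δ have depth < e.

Let 𝒞 be independent. By (A), E(𝒞) is closed under subterms. The side terms of βᵢ lie in E(β₁,…,βᵢ₋₁), so βᵢ is pure by underspill. All terms of Sub(βᵢ) with standard index lie in that class too. Finitely many expressions in E_S(𝒞) can be made to use one separated tuple: unfold finitely many steps, beginning with the last stream.

Suppose 𝒞 is also free. The *support* of v ∈ E(𝒞) is the finite set of galaxies of infinite outputs that occur in an expression for v or in its unfoldings. By freeness it does not depend on the expression. By (N), the support of a β-node of infinite index j contains exactly one galaxy of β, that of j. From (A) and freeness we also get:

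**(R)** Let **g** be separated and γ, δ of depth < e. If γ(**g**) ⊑ δ(**g**) and γ(**g**) is not a subterm of any gᵢ, then γ(**Z**) ⊑ δ(**Z**).

**Proposition 1.** Every independent list of rank d is free. Given such a list over S and finitely many closed expressions over S of depth ≤ d, the list extends to an independent list 𝒞 over S such that these expressions equal expressions in E_S(𝒞). The equalities persist under every homomorphism.

We prove Proposition 1 together with Theorem 2 for depth ≤ d, by induction on d. At depth 0, equality is equality of symbols and of numeric indices, so transfer is immediate.

**Standing assumptions, until the end of Section 6.** Both statements hold below d. The list ℬ is free, independent and of rank d, and ℰ = E(ℬ). Every set S contains the coefficients of ℬ. A list is *admissible* if it is an initial segment of ℬ or an independent list of rank < d.

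Transfer holds for equations in ℰ. Indeed, unfold both sides to a separated tuple, replace the outputs by constants, transfer the resulting equation of depth < d, and substitute back.

### 4.3 Families

A *family* over S gives, for some standard N, an expression over S in the coordinates of each N-cell without fixed values. It is thus defined for all large arguments. It lies in E_S(𝒞) if these expressions have the form of Definition 4, with polynomials as output indices. By Lemma 1, an expression over S⟨**a**⟩ with **a** infinite is the value at **a** of a family over S.

**Lemma 4.** Let Σ be an equation between families in ℰ_S.

(a) For large arguments, Σ is equivalent to a basic equation over S. In particular, if Σ(l) holds at a generic a, it holds for all large l in some residue class of a.

(b) If Σ(l) holds for all l ≥ l₀, with l₀ standard, so does its image under every homomorphism.

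*Proof.* (a) If **a** solves Σ, then by transfer so does every tuple satisfying all basic equations over S true of **a**. Now use saturation twice, as compactness was used for Theorem 1. (b) Apply transfer directly for standard l, and through Lemma 3 for infinite l. ∎

We often use the following construction, called *gluing*. Suppose that, for every generic a in an infinite interval, step a of a loop is described by an expression over S⟨a⟩, the description being an equation between families in ℰ. By Lemma 4(a) and compactness of the space of residues, finitely many descriptions cover all large l, according to l mod N. The composite of N consecutive descriptions is the body of a new loop over S. The old loop equals the new one, preceded by finitely many steps of standard index and followed by fewer than N described steps. The equations may involve coefficients outside S, provided a is generic over these as well.

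**Lemma 5.** Let 𝒞 be admissible and over S. A term in ℰ_S ∩ E(𝒞) lies in E_S(𝒞). A family in ℰ_S whose values on an infinite interval lie in E(𝒞) equals a family in E_S(𝒞) for large l.

*Proof.* By independence of the support from the expression, the term uses no infinite output of ℬ outside 𝒞. Standard outputs can be unfolded. This settles rank d. Otherwise the term has depth < d over S. Apply Proposition 1 at rank d−1 and repeat. On reaching the rank of 𝒞, choose the list to extend 𝒞. For a family, apply this over S⟨a⟩ for generic a, and use Lemma 4(a) and compactness. ∎

A *chain* is a family z in ℰ with z(l) ⊏ z(l+1) for large l. For example, every stream of rank < d with inputs in ℰ is a chain. Two chains *alternate* if there are ⊏-increasing sequences of every standard length whose members are alternately values of the one and of the other.

**Lemma 6.** (a) Let z be a chain with z(H) ∈ E(𝒞), where H is infinite and 𝒞 is admissible of rank e. There is a pure stream ω with Sub(ω) = Sub(z) such that J_ω(z(l)) is not constant on any infinite interval. Either ω ∈ 𝒞 or ω has rank < e.

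(b) Chains that alternate have the same set Sub.

*Proof.* We use induction on e. In (b), choose 𝒞 to serve both chains. Restricting to a residue class changes neither the hypotheses nor the conclusions. So, by Lemma 5, each chain is given by one expression of depth < e applied to outputs β(μ(l)) with μ a polynomial. An output *moves* if μ is not constant.

Suppose no output moves. Unfold to a separated tuple and replace it by constants. This gives chains of depth < e, so e > 1. By (R), the subterm relation is unchanged among terms that properly contain all the outputs. These include the large values of the chains and the values ω(j), j ≥ 1, of the stream supplied by induction. So the induction hypothesis applies, and its conclusions survive substituting back.

Suppose an output of z moves. Take l so large that z(l) is bigger than the constant outputs and has a galaxy outside their supports. Take l′ so large that the moving outputs at l′ are bigger than z(l). Since z(l) ⊑ z(l′), fact (A) shows that z(l) is a subterm of a moving output. Hence Sub(z) ⊆ Sub(β) for some β with a moving output β(μ(l)). The reverse inclusion is clear. Comparing supports shows that J_β(z(l)) − μ(l) is finite for infinite l. This proves (a).

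For (b), underspill gives a standard k with J_β(z(l+k)) > J_β(z(l)) for large l. So the other chain z′ takes node values of infinitely many indices. These indices form a definable set, which by saturation is not contained in finitely many galaxies. Therefore z′ has a moving output of β, and Sub(z) ⊆ Sub(z′). Symmetry gives equality. ∎

## 5 Anchors

Fix an admissible list 𝒞 of rank e with last member β, and let 𝒞⁻ be the rest. Nodes and J refer to β.

A node u is a *cut* if every path from β(J(u)+1) to β(j₀) passes through u. By (N), every β(j) with j ≥ j₀ is a cut. A cut u is comparable with every node. If a node v contains u, every path from v to β(j₀) passes through u.

**Lemma 7.** Let c₁ ⊐ c₂ ⊐ ⋯ be subterms of D(**v**), none of them a subterm of any vᵢ. Then some instance z of a loop in D *interleaves* them: for every k there are l and k′ with c_k ⊐ z(l) ⊐ c_{k′}.

*Proof.* Use induction on depth and then on size, discarding initial segments as needed. Below a function symbol, pass to a child. For a loop z, pass to an input if one contains some c_k. Otherwise let l_k be the largest l such that c_k is not a subterm of z(l). If some c_k is a side term of step l_k, pass to the body with Y a constant. If for some k no later member is a subterm of z(l_k), pass to the body at step l_k. In the remaining case z itself interleaves the sequence. ∎

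Let ℒ consist of all instances of loops in the body of β, where indices may exceed their bounds. Its members are chains of rank < e, and instances of their inner loops again lie in ℒ.

**Definition 5.** Let u be a cut of infinite index. A stream z ∈ ℒ *runs through* u if u ∈ Sub(z) and z interleaves an infinite descending sequence of cuts strictly below u. The cut u is an *anchor* if no member of ℒ runs through it.

**Lemma 8.** There is a standard K such that every cut u of infinite index is contained in an anchor of index at most J(u)+K.

*Proof.* If z ∈ ℒ is taken from step j, its values have depth < e in β(j) and the arguments of β. By supports, β(j+K₀) ∉ Sub(z) for all infinite K₀. By underspill, one standard K₀ works for all j and z. If z runs through u, its inputs involve β(j), since u ∉ E(𝒞⁻). Thus j ≤ J(u), and β(J(u)+K₀) ∉ Sub(z).

Call streams *equivalent* if they have the same Sub. For each z running through u, take the least rank of an equivalent stream running through u. Let ρ(u) < e be the largest of these numbers, or 0 for an anchor.

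Suppose z realizes ρ(u) > 0 and has that rank, and let (c_k) be its sequence of cuts. Let u′ be the least cut outside Sub(z). Then J(u′) ≤ J(u)+K₀, so it suffices to show ρ(u′) < ρ(u).

Let z′ run through u′, with sequence (c′_k). If an equivalent stream runs through u, replace z′ by one of rank ≤ ρ(u). All c′_k lie in Sub(z). The streams z and z′ are not equivalent, so by Lemma 6(b) they do not alternate.

- Suppose every c′_k contains some c_m. Apply Lemma 7 to a value of z containing c′₁. The resulting instance alternates with z′, so it is not z. It is therefore an inner loop of z. It has rank < ρ(u), is equivalent to z′, and runs through u′.
- Otherwise some c′_k lies below all c_m. Then z′ runs through u, so it has rank ≤ ρ(u). Exchanging the roles gives a stream of rank < ρ(u) that is equivalent to z and runs through u. This contradicts the choice of z.

Hence ρ(u′) < ρ(u), and K = eK₀ works. ∎

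Say that a node v is *just above* u if u ⊑ v and J(v) − J(u) is finite. The next lemma extends the defining property of anchors from ℒ to arbitrary loops.

**Lemma 9.** Let u be an anchor and z a stream of rank < d with inputs in ℰ. Suppose z(P) is just above u, and let i be least with u ⊑ z(i). Then i or P−i is standard.

*Proof.* Suppose both are infinite. By Lemma 5, z is a family in E(𝒞). On [i, P] the indices of its infinite β-outputs stay in the galaxy of J(u), so they are constant. Hence, for some b in that galaxy, z(l) contains β(b) for all large l. In particular z(i−1) is a node, and so z(i−1) ⊏ u.

Take ω from Lemma 6(a). It is not β, since J(z(l)) takes finitely many values on [i, P]. It is not in 𝒞⁻, since u ∈ Sub(ω). So it has rank < e. Let m be least with u ⊑ ω(m). Since J_ω(z(l)) is nowhere constant on an infinite interval, m is infinite and ω(m+1) ⊑ z(P). For the same reason each ω(m−k), with k standard, contains some z(l) with l infinite, and hence contains β(b).

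No argument of ω is a node of β. Otherwise some path from ω(m+1) to β(j₀) would consist of terms properly containing ω(m), followed by side terms of ω. None of these is u, although u is a cut. So the arguments of ω lie in E(𝒞⁻), and hence so do all its side terms.

A path from u to β(j₀) passes through β(b), and up to that point it cannot enter a side term of ω. It therefore passes through every ω(m−k) with k ≥ 1, so these terms are cuts. Their indices are at least b and thus eventually constant. Lemma 7, applied to one step of β, gives a member of ℒ that interleaves them. By Lemma 6(b) it is equivalent to ω, so it runs through u. This is a contradiction. ∎

**Lemma 10 (cutting).** Let u be an anchor, D an expression over S of depth < d, and **v** terms in ℰ such that D(**v**) is just above u. Neither 𝒞 nor **v** need be over S.

(a) D(**v**) = D′(u, **v**′), where **v**′ omits those vᵢ that are nodes strictly below u.

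(b) If no vᵢ contains u, then u = D″(**v**).

Both D′ and D″ are over S and no deeper than D.

*Proof.* Use induction on depth and then on size, for all S simultaneously. Variables, and the case D(**v**) = u, are trivial.

Let D begin with a function symbol. A child that is a node contains u, and the induction hypothesis applies to it. A child that is not a node contains no omitted vᵢ.

Let D be a loop z(P), and let i be least with u ⊑ z(i). By Lemma 9, i ∈ S. For (b), pass to an input containing u if there is one, and otherwise to the body at step i−1.

For (a), treat the inputs that are not nodes strictly below u in the same way as children. If there are no other inputs, we are done. Otherwise z(l) is a node for 1 ≤ l ≤ P. Apply the induction hypothesis to the body, over S⟨l⟩, at each step l with i−1 ≤ l < P. It removes the inputs that are nodes strictly below u. At step i−1 it also removes z(i−1), unless this is a base that is not a node. If P−i is standard, compose the resulting steps. Otherwise i is standard, and we glue them. The equations needed for gluing lie in ℰ, because z is a family in ℰ. ∎

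**Lemma 11.** Let D be over S and of depth < d, let **v** be in ℰ, and suppose D(**v**) ∈ Sub(β). Then S contains J(D(**v**)) or one of the differences J(D(**v**)) − J(vᵢ).

*Proof.* Use the same induction. A function symbol raises the largest index of its children by at most one. So it suffices to treat a loop z(P), with P infinite, whose inputs are the vᵢ.

By Lemma 5 and supports, on a progression l = Nx+r containing P the number J(z(l)) is at finite distance from a polynomial μ(x) over M. Apply the induction hypothesis to N consecutive steps, at an x generic over all the data. It shows that one of

μ(x+1),  μ(x+1) − J(vᵢ),  μ(x+1) − μ(x)

differs at x by a standard constant from a basic function over S. By genericity the same holds on a residue class.

In each case, for a large standard x₁, the coefficients of μ(x+1) − μ(x) as a polynomial in x−x₁ have the form s/k with s ∈ S and k standard. So this difference is a basic function over S. Summing it by Lemma 1 gives J(z(P)) − J(z(Nx₁+r)) ∈ S. Finally, z(Nx₁+r) is an expression of smaller depth in **v**. ∎

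## 6 Elimination of Streams

Let y be a stream over S of rank ≤ d with inputs in ℰ_S. Write C[a, b](Y) for the composite of its steps a,…,b−1, with the arguments filled in. The *free tail* of y at a is the stream l ↦ C[a, a+l](Y), where Y is a new constant.

We call y *eliminable* over S if it agrees for large l with a family in ℰ_S. Agreement on one arithmetic progression suffices, since the body supplies the other values.

**Lemma 12.** (a) Such an agreement persists under every homomorphism.

(b) Let a be generic over S. If y, or its free tail at a, is eliminable over S⟨a⟩, then y is eliminable over S.

*Proof.* (a) The family equals y at one standard point and satisfies the recursion of y. These are equations in ℰ. They transfer by Lemma 4(b), and induction in M′ finishes the argument.

(b) By (a) and Lemma 3, the agreement holds with a replaced by any infinite a′ with the same residues. By underspill it holds for some standard a′. In the case of the tail, substitute y(a′) for Y. ∎

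**Proposition 2.** If y(H) ∈ ℰ for some infinite H, then y is eliminable over S.

*Proof.* We use induction on the rank e of an admissible list 𝒞 with y(H) ∈ E(𝒞). We may lower H, keeping it infinite, and we shorten 𝒞 as far as this allows. Then one of two cases holds.

- *Stationary case.* There are a separated tuple **g** and a standard l₀ such that y(l₀) properly contains every gᵢ, and y(l) has depth < e in **g** for l₀ ≤ l ≤ H.
- *Carried case.* For large l ≤ H, y(l) is a node of the last member β of 𝒞, and J(l) := J(y(l)) is not eventually constant on the standard numbers.

To see this, write y(H) = γ(**g**). Suppose some standard y(l₀) is not a subterm of any gᵢ. By (A) and (R), the later y(l) come from increasing subterms of γ(**Z**). Their sets of variables become constant after raising l₀ and lowering H, which is the stationary case. Otherwise overspill and the minimality of 𝒞 make y(l) a node of β for large l ≤ H. If J(l) is eventually constant, (N) leads back to the stationary case.

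**Step 1. The stationary case, with 𝒞 over S.**

Call a term *supported* if it lies in E(𝒞) and its support is contained in that of y(l₀). By Lemma 5 the indices in these galaxies lie in S. Call v *high* if y(l₀) ⊑ v ⊑ y(H). High terms are supported. So are the children of a supported term, and the inputs of a loop of rank < e with a supported value.

Call D(**Y**, **Z**) *tame* if, whatever its coefficients, every **Y**-free subterm of its value has depth < e in **Z**.

*Claim.* Let D(**Y**, **Z**) have depth < d and be over S₁ ⊇ S. Let **v** be high, let **w** be in ℰ_{S₁}, and let D(**v**, **w**) be a supported subterm of y(H). Then D(**Y**, **w**) = D′(**Y**, **w**′) for a tame D′ over S₁ that is no deeper than D. Here **w**′ consists of supported members of **w** and supported outputs.

We prove the claim by induction on depth and then on size. Variables are trivial, and there are three other cases.

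- For a function symbol or a loop of rank < e, apply the induction hypothesis to the children or inputs.
- A **Y**-free loop of rank ≥ e has a supported value in ℰ_{S₁}. Lemma 5 replaces it by an expression of depth < e in supported outputs.
- If a loop z of rank ≥ e has an input containing some Yᵢ, its values from z(1) on are high. Apply the induction hypothesis to the body at standard and generic indices, with the **Y**-free inputs in the role of **w**, and glue. Then apply it to the inputs still in use. The new loop has a tame body and a base containing some Yᵢ, so the result is tame.

Now apply the claim to the generic steps of y, and glue. Express the base y(l₁), the supported arguments and the outputs through one separated tuple **g**, and replace **g** by constants **Z**. We obtain a stream ŷ over S of rank ≤ d, with inputs of depth < e, such that

y(l₁+Nk) = ŷ(k)(**g**) for all k.

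Every subterm of ŷ(k) has depth < e or contains ŷ(0). By freeness in the first case, and by size in the second, no subterm other than Zᵢ evaluates to gᵢ. The same holds for the term of depth < e that represents y(l₁+Nk) when l₁+Nk ≤ H. Two terms with this property and the same value are equal.

So ŷ(k) has depth < e for some infinite k. In particular e > 1. By Proposition 1 at rank e−1 and the induction hypothesis, ŷ is eliminable. Hence so is y.

**Step 2. The carried case, with 𝒞 over S.**

*The index does not stall.* Suppose J is constant on an infinite interval beginning at a. By Step 1 over a larger set, l ↦ y(a+l) is a family in ℰ. By Lemma 5 it is a family in E(𝒞) with constant β-outputs, so J(H) − J(a) is finite. But J(H) − J(l) is infinite for standard l, and by overspill also for some infinite l. Lower H to that value. Then J is not constant on any infinite interval.

*The term y(a) is described by a and J(a).* Let a < H be infinite. Lemma 8 gives an anchor u ⊑ β(J(a)) with J(a) − J(u) finite. Since J does not stall, y(a−k) ⊏ u for some standard k. Lemma 10(a), applied to C[a−k, a], expresses y(a) over S⟨a⟩ through u and the arguments of y. Either u = β(J(u)), or Lemma 10(b) applies to step J(u) of β. In both cases u is over S⟨J(a)⟩. Thus

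y(a) = φ(a, J(a)) for some family φ in ℰ_S.

By Lemma 5, every term of ℰ_S ∩ Sub(β) has its index in S. So Lemma 11 gives

J(a+1) = F(a) + εJ(a), with F basic over S and ε ∈ {0, 1}.

By saturation, finitely many triples (φ, F, ε) cover all large a < H. Choose one, (φ_l, F_l, ε_l), for each large standard l.

*The descriptions can be made periodic.* Put T_l(x, j) = (x+1, F_l(x) + ε_l j). The step equation

C[x, x+1](φ_l(x, j)) = φ_{l+1}(T_l(x, j))

holds at the point p_l = (l, J(l)). There are finitely many such equations. By Lemma 4(a) there is N such that, on the N-cell of p_l, the equation is equivalent to a polynomial condition π_l(x, j) = 0 and F_l is a polynomial. Choose a multiple N′ of N such that every F_l(x) mod N depends only on x mod N′ for large x. Colour l by φ_l, l mod N′ and J(l) mod N.

If there are arbitrarily long runs of steps in which π_l is the zero polynomial, choose l and l+q of the same colour in one run, and let Γ be the plane.

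Otherwise the points p_l lie, with bounded gaps, on finitely many irreducible curves over the fraction field of M. By the pigeonhole principle there are a curve Γ, a number q and infinitely many l such that p_l and p_{l+q} lie on Γ, have the same colour, and are joined by the same sequence of triples and cells. Fix one such l.

In both cases let T be the composite of the q maps from step l on. A polynomial that vanishes at infinitely many points of an irreducible curve vanishes on it. Hence T maps Γ into Γ, and the q step conditions, pulled back to the starting point, hold on all of Γ. The orbit of p_l under T is nondecreasing and keeps its residues, so every round passes through the same cells. Induction in M gives

y(l+qk) = φ_l(Tᵏ(p_l)) for all k.

The map T has the form (x, j) ↦ (x+q, G(x) + εj) with G basic over S, and J(l) ∈ S. By Lemma 1, Tᵏ(p_l) is a basic function of k over S. So y is eliminable.

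**Step 3. Arbitrary 𝒞.**

Steps 1 and 2 settle all lists of rank e over S, so we may assume e < d. By Lemma 12(b) we may adjoin generic elements to S.

Let v be a subterm of y(H) that lies in ℰ_S. By Lemma 5 and Proposition 1, v ∈ E_S(𝒞′) for an independent list 𝒞′ of rank e over S. In the stationary case take v = y(l₀). It contains **g**, so y(H) ∈ E(𝒞′) and we are done. In the carried case we use the following observation.

(∗) If v contains β(j) for an infinite j, then Sub(β) ⊆ E(𝒞′) by Lemma 5. So y(H) ∈ E(𝒞′), and y is eliminable.

Let S′ ⊇ S contain the coefficients of 𝒞. Call an address in y(H) *generic* if each index is standard or generic over S′ and the preceding indices. By (∗) we may assume that no y(l) with l standard, and no side term of y at a generic address, contains an infinite output of β.

These side terms lie in E(𝒞⁻). By Lemma 3, every address in any step of y is the image of a generic one under a homomorphism fixing S′. Lemma 5 and transfer therefore put all side terms of y in E(𝒞⁻). By underspill, some β(j₁) with j₁ ≥ j₀ standard is not a side term of y.

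For a large standard l₁, the term y(l₁) has depth < e in the inputs of β, and all of them occur in it. Take 𝒞′ for v = y(l₁). Then:

(∗∗) The arguments of β lie in E(𝒞′), and the indices in their supports lie in S.

Temporarily replace β(j₁) everywhere by a new constant Y₀. This changes only the bases of y and β, and β stays independent of 𝒞⁻. A context without Y₀ is now determined by its value on any node. Enlarge S′ to cover the new bases. By Step 2, y is a family in ℰ_{S′} and J does not stall.

Let a < H/2 be generic over S′, and choose u and k as in Step 2. Lemma 10 gives contexts γ, δ and η without Y₀ such that

y(a) = γ(u),  u = δ(y(a−k)),  β(J(a)) = η(u).

Here γ and δ are in ℰ and over S⟨a⟩. The context η is over S′⟨a⟩ and has depth < e in Y and the arguments of β. It follows that C[a−k, a] = γ∘δ.

*Suppose J(a+1) − J(a) is infinite for some such a.* Consider the stream ỹ(l) = C[a, a+l](γ(Y)) over S⟨a⟩. Let β̃ perform the steps of β from J(a) on, with base η(Y). Contexts are determined by their values at u, so ỹ(l) ∈ Sub(β̃) for l ≤ H/2, and ỹ(1) contains an infinite output of β̃. All these terms have depth ≤ e. The argument for (∗) makes ỹ eliminable over S⟨a⟩. Substituting δ(Y) for Y shows that the free tail of y at a−k is eliminable. Lemma 12(b) applies.

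*Suppose all these differences are finite.* Fix one a. By Lemma 4(a), on a residue class modulo some N > k we have

C[l−k, l] = γ_l∘δ_l  and  β(μ(l)) = η_l(u_l),  where u_l = δ_l(y(l−k)).

Here γ_l, δ_l and η_l are families extending γ, δ and η, and μ is basic over S′. Put

R_l = δ_{l+N} ∘ C[l, l+N−k] ∘ γ_l.

This is a family of contexts in ℰ_S, and R_l(u_l) = u_{l+N}.

Let l < H/3 be generic and in this class. By supports, J(u_l) lies in the galaxy of μ(l). Since the differences are finite, u_{l+N} ⊑ β(μ(l)+c) for a standard c. So R_l is a subterm of the composite of η_l with c steps of β. It therefore has depth < e in Y and the arguments of β. By (∗∗) and Lemma 5, R_l is an expression over S⟨l⟩ of depth < e in Y and outputs of 𝒞′ with indices in S.

The identities between contexts do not involve the base of y, so we may restore it. Gluing shows that the terms δ_l(y(l−k)) form, along a progression, a stream of rank ≤ e < d with inputs in ℰ_S. Applying γ_l to them gives y(l). So y is eliminable. ∎

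**Proposition 3.** If the list (ℬ, y) of rank d is independent, it is free.

*Proof.* Suppose γ(**g**) = δ(**g**) but γ(**Z**) ≠ δ(**Z**). A position of disagreement gives gᵢ = w(**g**), where w has depth < d and does not contain Zᵢ. Since ℬ is free and ℰ contains no infinite output of y, we have gᵢ = y(a), and w uses some y(b). Take such a relation within **g** with a least, and take b largest. Then a−b is infinite.

The expression w uses no other output of y. By (N), the path to one would pass through y(b), giving a relation with smaller a. So the subterms of w that avoid the variable for y(b) evaluate into ℰ and do not contain y(b). The same is true of the side terms of y. Hence C[b, a](Y) ∈ ℰ.

By Proposition 2, the free tail z at b is a chain. Take ω from Lemma 6(a) for the list ℬ. It contains the new constant, so it is not in ℬ and has rank < d. Choose an infinite c such that b′ = b+c is generic over S. There are m and a standard k with z(c) ⊏ ω(m) ⊑ z(c+k).

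Then ω(m) = A′(z(c)), where A′ is a subterm of C[b′, b′+k] and so lies in ℰ. For infinite H, fact (N) gives z(c+H) = A(ω(m)), where the context A ∈ ℰ is made from steps of ω. By purity of ω and z, no Y-free subterm of A, A′ or C[b′, b′+H] contains z(c). Therefore C[b′, b′+H] = A∘A′ ∈ ℰ.

By Proposition 2 and Lemma 12(b), y is eliminable. This contradicts independence. ∎

*Proof of Proposition 1 and Theorem 2.* The empty list is free. By Proposition 3 and induction on length, every independent list of rank d is free.

Treat the loops of rank d in the given expressions from the inside out. Let y be the current one and ℬ the current list. If some y(H) with H infinite lies in E(ℬ), replace the loop using Proposition 2, or unfold it if its bound is standard. By Lemma 12(a) the replacement persists under homomorphisms. Otherwise append y to ℬ. This proves Proposition 1. Transfer holds for E(ℬ) with the final list ℬ, so it holds for depth d. ∎

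This completes the proof of Theorem 1.

## 7 Unification of Term Schemata

**Corollary 1.** Let t and t′ be polynomial term schemata, and let Θ substitute polynomial term schemata for finitely many individual variables. It is decidable whether Θ is an s-unifier of t and t′.

*Proof.* Apply Theorem 1 to tΘ and t′Θ. ∎

In the next theorem the unknowns are finitely many individual variables, and indexed variables count as constants.

**Theorem 3.** Let t and t′ be unnested polynomial term schemata with one parameter. All their instances are unifiable iff they have an s-unifier consisting of polynomial term schemata. This property is decidable.

*Proof.* Let M be a saturated elementary extension of ℕ, let a ∈ M, and let S be the closure of {a}. An eventually nonnegative integer polynomial in one variable has natural coefficients after a shift. So S is closed under nonnegative differences. By quantifier elimination for Presburger arithmetic, (S, +, <) is an elementary substructure of (M, +, <).

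We claim that unnested expressions over S with different values have a position at which the head symbols differ and both subterms are unnested expressions over S.

Call an address in the body of a loop a *state* if it contains Y properly. A child of a state is another state, with the same or the preceding index, or an *exit*: a Y-free subexpression of the body, or the base. An expression that is not a loop counts as a single state whose children are exits. We prove the claim for pairs of states with indices in S, by induction on the standard bound for the number of exits still possible.

Follow a path to a disagreement, and stop when the heads differ or one side exits. We reach different terms v(i) and v′(j), where v and v′ are expressions over S and i, j are the current indices. The set Δ of index pairs at which v and v′ can be reached in this way is described by counting decrements along paths in a finite graph. By Parikh's theorem [16], the count vectors of such paths form a semilinear set. So Δ is Presburger definable over S. By Theorem 1, on each cell the equation v(i) = v′(j) defines the zero set of a polynomial.

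On a cell, Δ is a finite union of pieces, each a polygon with standard rational slopes intersected with a lattice coset. A piece either contains square grids of every standard size or lies on finitely many lines of standard slope. Both alternatives pass to S, as does the number of points on each line up to any standard bound. So a polynomial that vanishes at the points of a piece in S² vanishes on the whole piece. Hence Δ has a point in S² with v(i) ≠ v′(j). There the heads differ or the induction hypothesis applies. This proves the claim.

Suppose all standard instances are unifiable. Then so is the instance at a. By the claim, Robinson's algorithm [17] can eliminate its unknowns one at a time using expressions over S. So that instance has a unifier which is the value at a of a tuple of polynomial term schemata.

By saturation, finitely many such tuples serve all values of the parameter. By Theorem 1 and Lemma 1, each serves an eventually periodic set of values. A case distinction combines them into one s-unifier. The converse is trivial.

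To decide the property, search in parallel for a non-unifiable instance and for an s-unifier, using Corollary 1. ∎

**Proposition 4.** The following problems are undecidable, already for unnested schemata.

(a) Equality under all assignments, if truncated subtraction is added to the basic terms.

(b) Unifiability of all instances of two polynomial term schemata, if the number of parameters is unrestricted.

*Proof.* It is undecidable whether two polynomials P and Q with natural coefficients differ at every natural point [15]. They do iff U ≤ V everywhere, where U = 2PQ+1 and V = P²+Q². With B̂ from Section 2, U ≤ V holds iff B̂(c; U∸V) = c. It also holds iff B̂(x; U) and B̂(c; V) are unifiable. ∎

## 8 Future Work and Applications

Corollary 1 allows the unification steps of an interactive schematic refutation to be checked mechanically, whenever the terms are polynomial and the substitution acts on individual variables. Theorem 1 can also be read as a statement about programs. Consider nested counting loops with one accumulator per loop and bounds given by basic terms. It is decidable whether two such programs compute the same value under every interpretation of their function symbols.

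Several questions remain open. Our algorithm searches for a proof in PA and gives no complexity bound. We have not treated simultaneous recursion. We do not know whether Theorem 3 extends to nested schemata. Finally, with several parameters the existence of a *polynomial* s-unifier is semi-decidable by Corollary 1, and Proposition 4 does not rule out a decision procedure for it.
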